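# Two anti-coordinating players can break indecomposability or make learning exponentially slow

Claude

*Autonomous unpublished manuscript*

**Abstract.** In network games with both coordinating and anti-coordinating players, best response dynamics is known to reach a Nash equilibrium when the set of coordinating players is cohesive and indecomposable. We ask how much anti-coordination this guarantee withstands on undirected networks with the majority threshold.

We first show that in every weighted network with at least three nodes, making at most two suitable players anti-coordinating destroys indecomposability. For unweighted networks we also treat random placements, and we prove that the two hypotheses force a hierarchy among the coordinating players. We then study the learning time on unweighted networks that satisfy both hypotheses, with players switching only for a strict gain. If no coordinating player has two anti-coordinating neighbors, the expected time is at most linear in the number of links. With two anti-coordinating players in the whole network, it can be exponential in the number of players, even from a uniformly random initial profile.

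## I. Introduction

A coordinating player wants to match her neighbors, and an anti-coordinating player wants to differ from them. Networks made of a single type have pure equilibria. Mixed networks may have none, and when they have one, best responses may never find it.

Arditti, Como, Fagnani and Vanelli [1] gave a graph-theoretic guarantee. If the set of coordinating players is *cohesive* and *indecomposable*, then from every profile some sequence of best responses reaches an equilibrium in which these players agree. The result puts no explicit limit on the number of anti-coordinating players, and it can be read as a robustness property of coordination.

This paper asks how much anti-coordination the guarantee actually withstands. The question has a static side, namely when indecomposability survives, and a dynamic side, namely how long learning takes when it does. For the majority threshold, the critical number is two on both sides.

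Theorem 1 shows that two well-placed anti-coordinating players destroy indecomposability in any undirected network with at least three nodes. In unweighted networks of large, comparable degrees, a vanishing random fraction does the same. Theorem 2 shows that unweighted networks satisfying both hypotheses are hierarchical.

Theorem 3, the main result, concerns the learning time on these networks when players switch only for a strict gain. One anti-coordinating player cannot make it more than linear in the number of links, whereas two can make it exponential. Theorem 4 extends all but the exponential example to heterogeneous thresholds, under additional assumptions.

### A. Related work

Cohesiveness is due to Morris [2], and convergence in populations of a single type is proved in [3]. Indecomposability was introduced in [1]. It was later developed for directed networks with time-varying external fields [4] and for signed networks [5]. The convergence results there are qualitative, and we know of no earlier bound on the time they require.

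Our static results rest on Stiebitz's argument for partitioning graphs under degree constraints [6], which Ban extended to weighted graphs [7]. Lemma 2 is that argument run with no slack in the degrees, and a related statement appears in [8, Lemma 1]. Theorem 2 amounts to applying Stiebitz's theorem to every induced subgraph. We claim the consequences for mixed games, not the method.

Bärnkopf, Nagy and Paulovics [9] asked how small the intersection of two cohesive sets in a regular graph can be made. For degree five they obtained $(0.2456+o(1))n$. Lemma 2 gives the bound $2$ in every graph. Disjoint cohesive sets in large 5- and 8-regular graphs are studied in [10].

Majority dynamics on unweighted undirected graphs stabilizes in polynomial time under synchronous or sequential updates [11]. Designed block-sequential schedules can make it computationally hard [12]. In our slow example the schedule is random, the only equilibria are consensuses of the coordinating players, and an equilibrium is reachable from every profile. Its analysis uses an exponential drift estimate in the style of Hajek [13].

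## II. Problem formulation

### A. Definition of the game

Let $\mathcal G=(\mathcal V,\mathcal E,W)$ be an undirected graph on $n$ nodes, with nonnegative weights, no self-loops and no isolated nodes. It is *simple* if all links have weight $1$. Write $w_i^{A}=\sum_{j\in A}W_{ij}$ and $w_i=w_i^{\mathcal V}$.

Each player $i$ has an action $x_i\in\{\pm1\}$ and a threshold $r_i\in(0,1)$. The players are split into a coordinating set $\mathcal R$ and an anti-coordinating set $\mathcal S$. A coordinating player strictly prefers $+1$ when the weight of her neighbors playing $+1$ exceeds $r_iw_i$, and strictly prefers $-1$ when it is smaller. An anti-coordinating player has the opposite preferences. Both are indifferent at equality. This is the game of [1], with action $0$ renamed $-1$. We call $s_i=w_i^{\mathcal S}$ the *exposure* of $i\in\mathcal R$.

A nonempty set $A$ is *$\mathbf r$-cohesive* if $w_i^A\ge r_iw_i$ for all $i\in A$. The set $\mathcal R$ is *decomposable* if it has a partition into nonempty sets $A,B$ such that

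$$w_i^{A}+s_i\ge r_iw_i\quad(i\in A),\qquad w_i^{B}+s_i\ge(1-r_i)w_i\quad(i\in B).\tag{1}$$

Otherwise it is *indecomposable*. By [1, Theorem 4], if $\mathcal R$ is indecomposable and either $\mathbf r$-cohesive or $(\mathbf 1-\mathbf r)$-cohesive, then from every profile a best response path leads to a Nash equilibrium that is constant on $\mathcal R$.

We use the asynchronous dynamics with the tie rule of [4]. Each player is activated by an independent rate-one Poisson clock, and she switches if she strictly prefers the other action. Let $\tau$ be the first time at which the profile is a Nash equilibrium.

Unless stated otherwise, $r_i=1/2$ for all $i$, and we simply say "cohesive".

### B. Some examples

**Example 1.** The complete graph $K_{2m}$, $m\ge2$, tolerates one anti-coordinating player. If $|\mathcal S|\le1$, a member of a smallest part of any partition of $\mathcal R$ has at most $m-1$ neighbors in her part and $\mathcal S$ together. Her degree is $2m-1$, so (1) fails.

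**Example 2.** Indecomposability is easy to misjudge. In the network of [1, Example 7], $\mathcal R$ is a 6-clique and every exposure is $1$. Two triples satisfy (1), since $2+1\ge6/2$. So this set is decomposable, contrary to what is stated there. The theorems of [1] are not affected.

**Example 3.** Let $\mathcal R$ consist of a clique of odd size at least $3$, completely joined to $k\ge0$ pairwise nonadjacent nodes. Give the clique nodes exposure $k+1$ and the other nodes exposure $0$. Then $\mathcal R$ is cohesive.

It is also indecomposable. Suppose that (1) holds and, by symmetry, that $A$ contains most of the clique. The $k$ unexposed nodes must then lie in $A$. A clique node in $B$ would have at least $k+2$ more neighbors in $A$ than in $B$, which her exposure cannot offset. Hence $B$ is empty.

## III. Main results

We start with the placements of anti-coordinating players that destroy indecomposability.

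**Theorem 1.** *Let $\mathcal G$ be an undirected weighted graph with $n\ge3$.*

1. *There is a set $\mathcal S$ with $|\mathcal S|\le2$ such that $\mathcal R=\mathcal V\setminus\mathcal S$ is decomposable.*
2. *Suppose that $\mathcal G$ is simple, with degrees between $\delta$ and $\Delta$, and that each player is anti-coordinating independently with probability $\alpha$. Then $\mathcal R$ is decomposable with probability at least*
$$1-2\Delta(1-\alpha)^{\delta/2}-2\alpha^{\delta/2}.$$

By Example 1, the number two is optimal. In the second statement the probability tends to $1$ when $\Delta\to\infty$ and $3\ln\Delta/\delta\le\alpha\le1/2$. Complete graphs show that a density of order $1/\delta$ can be necessary.

Theorem 1 concerns the hypothesis of [1], which is only sufficient for convergence. Its first statement depends on the links being undirected.

**Example 4.** Arrange $k$ layers of $k$ nodes in a cycle, with $k\ge3$ odd, and let each node observe exactly the previous layer. If $|\mathcal S|<k/2$, some layer contains no anti-coordinating player. Under (1), its majority forces all coordinating players of the next layer into one part. These force the following layer, and so on around the cycle. Thus more than $\sqrt n/2$ anti-coordinating players are needed in this directed network.

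Favorable placements can allow large exposures, as in Example 3. The next result shows that they must increase along a hierarchy.

**Theorem 2.** *Let $\mathcal G$ be simple and let $\mathcal R$ be cohesive and indecomposable. Then $\mathcal R$ can be ordered so that*
$$s_i\le1+\#\{\text{neighbors of }i\text{ in }\mathcal R\text{ that precede }i\}\qquad(i\in\mathcal R).$$
*In particular, the $k$-th smallest exposure is at most $k$. Moreover, the number of links between $\mathcal R$ and $\mathcal S$ is at most $|\mathcal E_{\mathcal R}|+|\mathcal R|$, where $\mathcal E_{\mathcal R}$ is the set of links inside $\mathcal R$.*

Up to a shift, this ordering condition is the one defining $G$-parking functions [14]. Example 3 attains the bound on the $k$-th smallest exposure for every $k$. Cohesiveness alone would allow $2|\mathcal E_{\mathcal R}|$ links to $\mathcal S$.

We now turn to networks in which the guarantee of [1] applies.

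**Theorem 3.** *Consider simple graphs in which $\mathcal R$ is cohesive and indecomposable.*

1. *If $s_i\le1$ for all $i\in\mathcal R$, in particular if $|\mathcal S|\le1$, then $\mathbb E\tau\le12|\mathcal E|$ from every initial profile.*
2. *There are a constant $c>0$ and such graphs with arbitrarily large $n$, with $|\mathcal S|=2$ and all degrees odd, for which:*
   - *from some initial profile, $\mathbb P(\tau\le e^{cn})\le e^{-cn}$;*
   - *from a uniformly random initial profile, $\mathbb E\tau\ge e^{cn}$.*

Odd degrees exclude ties, so the second statement does not depend on the tie rule.

## IV. Outline of proofs and extensions

The static results follow from two lemmas, both valid for arbitrary thresholds. The first is a standard extension step [6].

**Lemma 1.** *If disjoint nonempty sets $A,B\subseteq\mathcal R$ satisfy (1), then $\mathcal R$ is decomposable.*

**Lemma 2.** *Consider an undirected weighted graph on a nonempty set $U$, and numbers $t_i\in(0,w_i^U)$. There are sets $A,B\subseteq U$ and nodes $p\in A$, $q\in B$ such that*
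$$w_i^A\ge t_i\quad(i\in A),\qquad w_i^B\ge w_i^U-t_i\quad(i\in B),$$
*and $A\setminus\{p\}$ and $B\setminus\{q\}$ are nonempty and disjoint.*

In (1), anti-coordinating players count as support for both sides. Hence it is enough to place them on the overlap of two cohesive sets, and Lemma 2 confines this overlap to $\{p,q\}$.

The first part of Theorem 3 holds because an exposure of $1$ is too small to lower a suitable potential of the coordinating players. These arguments give the following extension.

**Theorem 4.** *Let the thresholds $r_i\in(0,1)$ be arbitrary.*

1. *Theorem 1.1 holds if no set of two players is $\mathbf r$-cohesive or $(\mathbf 1-\mathbf r)$-cohesive.*
2. *Theorem 1.2 holds with both exponents $\delta/2$ replaced by $\rho\delta$, if all $r_i\in[\rho,1-\rho]$.*
3. *Theorems 2 and 3.1 hold if $\mathcal R$ is indecomposable and both $\mathbf r$-cohesive and $(\mathbf 1-\mathbf r)$-cohesive.*

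Some assumption is needed in the first statement. On $K_n$ with all thresholds below $1/(n-1)$, every set $\mathcal R$ is indecomposable.

The slow example uses an odd number of *hubs*. For every set $T$ forming a bare majority of the hubs, there are two long paths. A front advances along one of them while $T$ is unanimous on the corresponding action, and retreats otherwise. A front that completes its path forces consensus.

At any fixed profile some $T$ is unanimous, and this makes $\mathcal R$ indecomposable. However, the two anti-coordinating players keep the hubs changing, so each particular $T$ is rarely unanimous. Every front therefore drifts backward.

## V. Conclusion

On undirected networks with the majority threshold, two anti-coordinating players can always remove indecomposability. Where it remains, two can turn the convergence it guarantees into an exponentially long wait.

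We leave two questions open. The first is whether the factor $\ln\Delta$ is needed for random placements. The second is whether learning on simple graphs can be exponentially slow when the total number of links between $\mathcal R$ and $\mathcal S$ is bounded. Our example uses linearly many.

## Appendix

*Notation for proofs.* We write $e(C)$ for the total weight of the links inside $C$. The *field* of a node in a simple graph is the sum of her neighbors' actions.

We use the following standard fact. If at each time one clock is designated as a function of the past, then the designated activations form a rate-one Poisson process.

### Proof of Lemma 1

Enlarge $A$ to a maximal subset of $\mathcal R\setminus B$ satisfying the first condition in (1). Every $i\in\mathcal R\setminus(A\cup B)$ then has $w_i^A+s_i<r_iw_i$, and hence $w_i^{\mathcal R\setminus A}>(1-r_i)w_i$. So the partition $(A,\mathcal R\setminus A)$ satisfies (1). ∎

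### Proof of Lemma 2

Choose $\theta_i>t_i$ so that no value $w_i^C$, $C\subseteq U$, lies in $(t_i,\theta_i]$. Then $0<\theta_i<w_i^U$.

Call a nonempty set $A$ *high* if $w_i^A>\theta_i$ for all $i\in A$. Call a nonempty set $B$ *low* if $w_i^{U\setminus B}<\theta_i$ for all $i\in B$. High and low sets satisfy the respective inequalities of the lemma, and they have at least two elements. Call $C$ *free* if $C$ contains no high set and $U\setminus C$ contains no low set. Put
$$\Phi(C)=e(C)-\sum_{i\in C}\theta_i .$$

A minimizer $C$ of $\Phi$ has $w_i^C<\theta_i$ for $i\in C$ and $w_i^C>\theta_i$ for $i\notin C$, so it is free. Now let $C$ *maximize* $\Phi$ among the free sets. Since $U$ is both high and low, $C$ is neither empty nor $U$.

As $C$ is not high, some $q\in C$ has $w_q^C<\theta_q$. Removing $q$ increases $\Phi$, so $C\setminus\{q\}$ is not free. Hence $(U\setminus C)\cup\{q\}$ contains a low set $B$, and $B$ must contain $q$.

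As $U\setminus C$ is not low, some $p\notin C$ has $w_p^C>\theta_p$. In the same way, $C\cup\{p\}$ contains a high set $A$ with $p\in A$. Finally, $A\setminus\{p\}\subseteq C$ and $B\setminus\{q\}\subseteq U\setminus C$. ∎

### Proof of Theorems 1, 4.1 and 4.2

Apply Lemma 2 to $\mathcal V$ with $t_i=r_iw_i$. If no pair is $\mathbf r$-cohesive or $(\mathbf 1-\mathbf r)$-cohesive, then $|A|,|B|\ge3$. With $\mathcal S=\{p,q\}$, the sets $A\setminus\mathcal S$ and $B\setminus\mathcal S$ are nonempty, disjoint and satisfy (1). Lemma 1 gives Theorem 4.1.

For Theorem 1.1, it remains to treat a $1/2$-cohesive pair $\{i,j\}$. If some third node $v$ has $W_{vi}\ge w_v/2$, take $\mathcal S=\{i\}$ and apply Lemma 1 to $\{j\}$ and $\{v\}$. Otherwise take $\mathcal S=\{j\}$ and use the sets $\{i\}$ and $\mathcal V\setminus\{i,j\}$.

For the random statement, fix $A'=A\setminus\{p\}$ and $B'=B\setminus\{q\}$ before drawing $\mathcal S$. Since $|A'|\ge w_p^A\ge\rho\delta$, the set $A'\setminus\mathcal S$ is empty with probability at most $\alpha^{\rho\delta}$.

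Call $i\in A'$ *deficient* if $w_i^{A'}<r_iw_i$. Such a node is adjacent to $p$, falls short by at most $1$, and has more than $\rho\delta$ neighbors outside $A'$. If every deficient node has a neighbor in $\mathcal S\setminus A'$, then $A'\setminus\mathcal S$ satisfies the first condition in (1). This event fails with probability at most $\Delta(1-\alpha)^{\rho\delta}$.

The same bounds hold for $B'$, and Lemma 1 concludes. ∎

### Proof of Theorem 2, with the thresholds of Theorem 4.3

We claim that every nonempty $U\subseteq\mathcal R$ contains a node with $s_i\le w_i^{\mathcal R\setminus U}+1$. Choosing such a node, removing it from $U$, and repeating from $U=\mathcal R$ gives the ordering. The two consequences follow by looking at the first $k$ nodes and by summing over $\mathcal R$.

Suppose instead that $s_i\ge w_i^{\mathcal R\setminus U}+2$ for all $i\in U$. Then $w_i^U\ge w_i-2s_i+2$. The two cohesiveness assumptions give $s_i\le\min(r_i,1-r_i)w_i$. Set $t_i=r_iw_i-s_i+1$. Then
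$$t_i\ge1,\qquad w_i^U-t_i\ge(1-r_i)w_i-s_i+1\ge1 .$$

Apply Lemma 2 to the subgraph induced by $U$. Deleting one node lowers any restricted degree by at most $1$, so $A\setminus\{p\}$ and $B\setminus\{q\}$ satisfy (1). By Lemma 1, this contradicts indecomposability. ∎

### Proof of Theorem 3.1, with the thresholds of Theorem 4.3

Let $f_i=\lfloor r_iw_i\rfloor$ and $g_i=\lceil r_iw_i\rceil$, and let $A$ be the set of coordinating players who play $+1$. Define
$$\Psi=e(A)-\sum_{i\in A}\frac{f_i+g_i-s_i}{2}.$$
Each summand lies in $[0,w_i]$, so $\Psi$ ranges over an interval of length at most $3|\mathcal E|$.

A switch of $i\in\mathcal R$ to $+1$ requires $w_i^A+s_i\ge f_i+1$. A switch to $-1$ requires $w_i^A\le g_i-1$. In either case, $\Psi$ changes by at least
$$\frac{f_i-g_i+2-s_i}{2}\ge0 .$$
Switches in $\mathcal S$ leave $\Psi$ unchanged.

If $A\ne\emptyset,\mathcal R$, some player violates (1) for the partition $(A,\mathcal R\setminus A)$. Either $i\notin A$ and $w_i^A\ge f_i+1$, or $i\in A$ and $w_i^A+s_i\le g_i-1$. She strictly prefers to switch whatever $\mathcal S$ plays, and her switch raises $\Psi$ by at least $(f_i-g_i+2+s_i)/2\ge1/2$.

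Such switches occur at rate at least $1$ until $\mathcal R$ agrees, and there are at most $6|\mathcal E|$ of them. So $\mathcal R$ agrees after expected time at most $6|\mathcal E|$. By cohesiveness, no coordinating player switches afterward.

Now let $C$ be the set of all players who play $+1$. Each later switch lowers
$$e(C)-\sum_{i\in C\cap\mathcal S}\frac{f_i+g_i}{2}$$
by at least $1/2$, and this quantity also has range at most $3|\mathcal E|$. An equilibrium is therefore reached after a further expected time of at most $6|\mathcal E|$. ∎

### Proof of Theorem 3.2

**Step I: the network.** Let $k\ge3$ be an odd constant, chosen in Step III, and let $L$ be large and odd. Put
$$N=\binom{2k+1}{k+1},\qquad m=8NL+1,\qquad \ell=2(2k+1)m .$$
The anti-coordinating players are $a$ and $b$. The coordinating players and all the links are as follows.

- There are two cliques $P,Q$ of size $k$ and two cliques $M,M'$ of size $k+2$.
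- Each clique has its own *followers*, each joined to all nodes of that clique. There are $\ell$ followers for each of $P,Q$ and $L$ for each of $M,M'$.
- There are $2k+1$ *hubs*. Each hub has its own $m$ *relays*. A relay is joined to her hub, to $a$ and $b$, and to all of $P\cup Q$.
- For each set $T$ of $k+1$ hubs, there is a cycle $u_0,u_1,\dots,u_L,v_0,v_1,\dots,v_L$. Node $u_0$ is joined to all of $P$, and $v_0$ to all of $Q$. For $i\ge1$, $u_i$ is joined to all of $T\cup Q$, and $v_i$ to all of $T\cup P$.
- Let $X$ consist of all cycle nodes and the followers of $P$ and $Q$. Every node of $X$ is joined to all of $M\cup M'$.

Then $n=\Theta(L)$. Since $k,L,m$ are odd and $\ell,|X|$ are even, all degrees are odd. Only relays are exposed, and each has $2k+1$ coordinating neighbors, so $\mathcal R$ is cohesive.

We will use two size comparisons:

- (F1) A hub has at most $2NL<m/4$ neighbors other than her relays.
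- (F2) The followers of $P$ are a strict majority of the neighbors of each node of $P$, and likewise for $Q$.

We write $\Sigma=\sum_{i\in X}x_i$.

**Step II: $\mathcal R$ is indecomposable.** Encode a partition by $x\in\{\pm1\}^{\mathcal R}$. Condition (1) becomes
$$x_i\sum_{j\in\mathcal R}W_{ij}x_j\ge-s_i\qquad(i\in\mathcal R).\tag{2}$$
We show that (2) forces $x$ to be constant.

Two nodes of the same clique are unexposed and have the same other neighbors, whose actions sum to some $z$. If they disagreed, (2) would give both $z-1\ge0$ and $z+1\le0$. So each clique is unanimous, and the followers of $M$ and $M'$ copy their cliques.

Suppose that $M$ and $M'$ agree, say on $+1$. A node of $X$ has $2k+4$ neighbors in $M\cup M'$ and at most $2k+3$ others, so $X$ plays $+1$. By (F2), so do $P$ and $Q$. The relays follow, since $2k-1>2$, and then so do the hubs. Thus $x$ is constant.

Suppose now that $M$ and $M'$ disagree. Condition (2) at these two cliques gives
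$$|\Sigma|\le L+k+1<2L.\tag{3}$$
Their contributions to the fields in $X$ cancel. Hence the followers of $P$ and the nodes $u_0$ copy $P$, while the followers of $Q$ and the nodes $v_0$ copy $Q$.

If $P$ and $Q$ agree, then $|\Sigma|\ge2\ell-2N(L+1)\ge2L$, contradicting (3). So, after negating $x$ if necessary, $P$ plays $+1$ and $Q$ plays $-1$.

Consider the cycle of a set $T$. For $i\ge1$, the neighbors of $u_i$ outside the cycle contribute
$$\sum_{h\in T}x_h-k\quad\begin{cases}=1&\text{if all of }T\text{ plays }+1,\\ \le-1&\text{otherwise.}\end{cases}\tag{4}$$
In the first case, induction along the path from $u_0$ shows that $u_1,\dots,u_L$ all play $+1$. In the second, induction backward from $v_0$ shows that they all play $-1$. Symmetrically, $v_1,\dots,v_L$ all play $-1$ if all of $T$ plays $-1$, and otherwise they all play $+1$.

The cycle therefore sums to $2L$ if $T$ is unanimous on $+1$, to $-2L$ if it is unanimous on $-1$, and to $0$ otherwise. Some $T$ is unanimous. Any two such sets intersect, so all unanimous sets have the same sign. The followers cancel in $\Sigma$, so $|\Sigma|\ge2L$, again contradicting (3).

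Thus $\mathcal R$ is indecomposable. Every Nash equilibrium satisfies (2), so none is reached while $M$ and $M'$ disagree.

**Step III: each set $T$ is rarely unanimous.** Call a profile *settled* if $M$, $P$ and all nodes $u_0$ play $+1$, if $M'$, $Q$ and all nodes $v_0$ play $-1$, and if every follower agrees with her clique.

Let $D$ count the nodes $u_i$ playing $+1$ and the nodes $v_i$ playing $-1$, over all cycles and all $i\ge1$. In a settled profile, $|\Sigma|\le2D$. If $D\le L/4$, every player named in the definition of "settled" strictly prefers her current action.

Consider the auxiliary process that starts from a settled profile and never updates the cliques. It remains settled, and it coincides with the true process until $D>L/4$. Steps III and IV concern this process. In it, the field of a relay of hub $h$ is $x_a+x_b+x_h$.

Let $\zeta$ be the first time at which $x_a=x_b=-1$ and, for every hub, the actions of her relays sum to at most $-m/2$. We claim that there is an absolute constant $\pi_0>0$ such that, from every settled profile and for $L$ large in terms of $k$,
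$$\mathbb P(\zeta\le6)\ge\pi_0.\tag{5}$$
This follows from three observations.

1. The players $a$ and $b$ have the same nonzero field. While they disagree, exactly one of them wants to switch. So they agree within time $1$ with probability at least $1-e^{-1}$.
2. Suppose that they agree. With probability $e^{-4}$, neither is activated in the next $2$ time units, and then each activated relay adopts their action. Since $1-e^{-2}>0.86$, with probability $1-o(1)$ at least $85\%$ of each hub's relays do so. If that action is $-1$, time $\zeta$ has been reached.
3. If that action is $+1$, consider the next $0.1$ time units. With probability $1-o(1)$, fewer than $15\%$ of the relays are activated, so the field of $a$ and $b$ stays positive. Independently, with probability $(1-e^{-0.1})^2$, both are activated and so move to $-1$. Observation 2 then applies again.

These stages take total time less than $6$, which proves (5).

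Fix $\beta\ge60$ with $(1-\pi_0)^{\lfloor\beta/60\rfloor}\le0.02$. By the Markov property, $\mathbb P(\zeta\le\beta/10)\ge0.98$. With probability $e^{-0.02}>0.98$, neither $a$ nor $b$ is activated in $(\zeta,\zeta+0.01]$. During that interval relays can then move only to $-1$, so by (F1) every hub has a negative field.

Each hub, independently, is activated in that interval and then not at all for the next $\beta$ time units, with probability
$$\varepsilon=(1-e^{-0.01})e^{-\beta}.$$
This number does not depend on $k$. Now choose $k$ with $(1-\varepsilon)^{k+1}\le0.02$.

Fix $T$, and let $I(t)$ be the indicator that all of $T$ plays $+1$ at time $t$. With probability at least $0.94$, some hub of $T$ plays $-1$ throughout $[\beta/10+0.01,\beta]$. Hence, from every settled profile,
$$\mathbb E\int_0^\beta I(t)\,dt\le0.06\beta+0.1\beta+0.01\le\beta/4.\tag{6}$$

**Step IV: the fronts stay short.** In the cycle of $T$, let the *front* $Y$ be the largest $i\in\{0,\dots,L\}$ such that $u_i$ plays $+1$. Write $u_{L+1}=v_0$. By (4):

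- $Y$ can increase only by $1$, and only when $u_{Y+1}$ is activated while $I=1$;
- if $Y\ge1$ and $u_Y$ is activated while $I=0$, then $Y$ decreases by at least $1$.

Designate the clock of $u_{Y+1}$ when $I=1$ and that of $u_Y$ when $I=0$. The number $K$ of designated activations in $[0,\beta]$ is Poisson with mean $\beta$. Let $Z$ be the number of them with $I=1$ minus the number with $I=0$. Then $|Z|\le K$, and (6) gives
$$\mathbb EZ=\mathbb E\int_0^\beta(2I(t)-1)\,dt\le-\beta/2 .$$
Distinguishing whether or not $Y$ visits $0$, we obtain
$$Y(\beta)\le\max\{Y(0)+Z,\;K\},\qquad \max_{t\le\beta}Y(t)\le Y(0)+K.$$

Choose $\lambda\in(0,1]$ with $\lambda\,\mathbb E[K^2e^K]\le\beta/2$. The inequality $e^{\lambda Z}\le1+\lambda Z+\lambda^2K^2e^K$ gives $\mathbb Ee^{\lambda Z}\le1$. Put $\Gamma=\mathbb Ee^K$. By the Markov property, for every integer $J\ge0$,
$$\mathbb Ee^{\lambda Y(J\beta)}\le e^{\lambda Y(0)}+\Gamma J .$$
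Markov's inequality and a union bound over $J$ intervals of length $\beta$ yield
$$\mathbb P\Big(\max_{t\le J\beta}Y(t)>y\Big)\le J\,\Gamma\,\big(e^{\lambda Y(0)}+\Gamma J\big)e^{-\lambda y}.$$

Take $y=L/(8N)$ and $J=\lfloor e^{\lambda y/4}\rfloor$. If $Y(0)\le y/2$, the right-hand side is $O(e^{-\lambda y/4})$. The same bound holds for the front of a $v$-path, defined as the largest $i$ such that $v_i$ plays $-1$. This follows by negating all actions and exchanging $P$ with $Q$, $M$ with $M'$, and $u_i$ with $v_i$.

While all $2N$ fronts are at most $y$, we have $D\le L/4$, so the true process is still settled. Since $y=\Theta(n)$, there is $c'>0$ such that, for large $L$,
$$\mathbb P(\tau\le e^{c'n})\le e^{-c'n}\tag{7}$$
from every settled profile whose fronts are at most $y/2$. This proves the first claim.

**Step V: a random initial profile.** With probability $2^{-(4k+6)}$, initially $M,P$ play $+1$ and $M',Q,a,b$ play $-1$. Assume this. Let $t_0=2\ln n$, and divide $[0,7t_0]$ into seven slots of length $t_0$.

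Condition on the event that no clique node is activated in $[0,7t_0]$, and that $a$ and $b$ are each activated exactly once in this interval, both in slot 4. This event involves a constant number of clocks, so its probability is at least $n^{-O(1)}$.

With conditional probability at least $1-7/n$, every other player is activated in every slot. In that case the profile evolves as follows.

- By the end of slot 1, the profile is settled and all relays play $-1$.
- By the end of slot 2, all hubs play $-1$.
- By the end of slot 3, all $u_i$ with $i\ge1$ play $-1$, since the contribution (4) equals $-(2k+1)$.
- In slot 4, both $a$ and $b$ switch to $+1$. Between their activations the relays follow their hubs, and so remain at $-1$.
- By the ends of slots 5, 6 and 7, respectively, all relays, all hubs, and all $v_i$ with $i\ge1$ play $+1$.

At time $7t_0$ the $v$-fronts are therefore $0$. During slots 4–7, each $u$-front grows by at most the number of activations of the current node $u_{Y+1}$. This number is Poisson with mean $4t_0=O(\log n)$. So with conditional probability $1-o(1)$, all fronts are at most $y/2$.

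No equilibrium has been reached by then, because $M$ and $M'$ disagree throughout. Applying (7) at time $7t_0$ gives
$$\mathbb E\tau\ge n^{-O(1)}e^{c'n}.$$
Both claims therefore hold with $c=c'/2$ for all large odd $L$. ∎
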